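# Computing Lewis Weights and John Ellipsoids to High Precision in $\widetilde O(m^{2.38})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that, for a full-rank $A\in\mathbb R^{m\times n}$ with $m\ge n$ and any $p\ge4$, computes the $\ell_p$ Lewis weights of $A$ to relative error $\epsilon$ in $m^{2.38}\,\mathrm{polylog}(mp/\epsilon)$ operations of exact real arithmetic. For $p=\infty$ it computes the John ellipsoid of the rows in $m^{2.38}\,\mathrm{polylog}(m/\epsilon)$ operations. The known reductions to leverage scores lose a polynomial in $p$ or in $1/\epsilon$, and the classical interior point methods take about $m^{\omega+1/2}\approx m^{2.87}$ operations. For $m=O(n)$, our bound is within a factor $m^{0.01}$, up to logarithms, of the best known time for one exact leverage score computation. It is not competitive for very tall matrices.

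## 1 Introduction to the Problem

We study the total time needed to compute $\ell_p$ Lewis weights when $p$ is large or infinite. Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$ and nonzero rows $a_i^\top$. For weights $w$, put
$$W=\mathrm{Diag}(w),\quad M(w)=A^\top WA,\quad \tau_i(w)=a_i^\top M(w)^{-1}a_i,\quad \sigma_i(w)=w_i\tau_i(w).$$
The $\sigma_i(w)$ are the leverage scores of $W^{1/2}A$.

**Definition 1** [CP15]. The $\ell_p$ Lewis weights of $A$ are the entries of the unique $\overline w>0$ with $\overline w_i^{2/p}=\tau_i(\overline w^{1-2/p})$ for all $i$.

**Motivation.** Let $p\in[4,\infty]$ and $\alpha=2/(p-2)\in[0,1]$, and let $w^\star$ minimize
$$F(w)=-\log\det M(w)+\frac1{1+\alpha}\sum_iw_i^{1+\alpha}\qquad(w\ge0).\tag{1.1}$$
The matrix $M^\star=M(w^\star)$ is unique. For finite $p$ it determines the Lewis weights, through $\overline w_i=\tau_i(w^\star)^{p/2}$. For $p=\infty$, (1.1) is the D-optimal design problem. In that case $\{x:x^\top (M^\star)^{-1}x\le1\}$ is the *John ellipsoid*, the ellipsoid of least volume containing all the points $\pm a_i$ [Tod16].

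**Our Goal.** For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is the following.

- For $p<\infty$, it is a vector $\widehat w$ with $|\widehat w_i/\overline w_i-1|\le\epsilon$ for all $i$.
- For $p=\infty$, it is a vector $w>0$ with $\sum_iw_i=n$, $\max_i\tau_i(w)\le1+\epsilon$ and $(1-\epsilon)M^\star\preceq M(w)\preceq(1+\epsilon)M^\star$.

We want a runtime that is polylogarithmic in both $1/\epsilon$ and $p$.

**Prior Results.** Cohen and Peng [CP15] gave a fast high-precision algorithm for $p<4$. For $p\ge4$, Fazel, Lee, Padmanabhan and Sidford [FLPS22] showed that $O(p^3\log(mp/\epsilon))$ leverage score computations suffice. Later work [GSZ26, Pad26] brought the dependence on $p$ down to linear.

For $p=\infty$, the method of [CCLY19] uses $O(\epsilon^{-1}\log(m/n))$ such computations; see also [WY25, LYJ+26]. To our knowledge, the best worst-case high-precision bound for $m=O(n)$ is still that of interior point methods [NN94, Kha96, Ans02]. They take $\widetilde O(\sqrt m)$ Newton steps, each costing a constant number of $m\times m$ matrix multiplications.

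Fazel et al. remark that the polynomial dependence on $p$ seems hard to remove, because the John ellipsoid problem contains linear programming. Their argument concerns parallel depth. In total time, linear programs cost about one matrix multiplication [CLS19]. We ask whether the same holds for Lewis weights, uniformly in $p$.

### 1.1 Our Contribution

Let $\omega(a)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^a$ matrix, and let $\omega=\omega(1)$. Put $\bar\epsilon=\epsilon/p$ for finite $p$ and $\bar\epsilon=\epsilon/4$ for $p=\infty$.

**Theorem 1 (Main Theorem).** For every $p\in[4,\infty]$, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-1/m$. In the real arithmetic model of Section 1.4, its runtime is
$$m^{\max\{\omega,\ 1/3+\omega(1/2)\}+o(1)}\cdot\log^{O(1)}(m/\bar\epsilon).$$
The exponent is below $2.378$, since $\omega<2.372$ [VXXZ24] and $\omega(1/2)<2.0442$ [LU18].

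| Authors | Range of $p$ | Runtime, without logarithms |
|---|---|---|
| [FLPS22] | $4\le p<\infty$ | $p^3\,mn^{\omega-1}$ |
| [Pad26] | $4\le p<\infty$ | $p\,mn^{\omega-1}$ |
| [CCLY19] | $p=\infty$ | $\epsilon^{-1}mn^{\omega-1}$ |
| [NN94, Kha96, Ans02] | $p=\infty$ | $m^{3.5}$, or $m^{\omega+1/2}$ with fast multiplication |
| Theorem 1 | $4\le p\le\infty$ | $m^{2.38}$ |

**Remark 1.** The runtime does not depend on the conditioning of $A$. With classical matrix multiplication it is $\widetilde O(m^3)$. For square $A$ we have $M^\star=A^\top A$, so producing the ellipsoid already requires a matrix product.

**Remark 2.** Our exponent exceeds the current bound on $\omega$ by less than $0.007$, and we do not close this gap. When $m$ is much larger than $n^2$, methods that work in $n^2$ variables can be faster. The algorithm has polynomial depth, so it is consistent with the remark in [FLPS22].

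### 1.2 Overview of Approach

We follow the central path of $F_\mu(w)=F(w)-\mu\sum_i\log w_i$. Fast linear programming solvers rely on two properties that fail here. First, their gradients are explicit, while ours is a vector of leverage scores. Second, their Hessians change only through a diagonal matrix, so lazy updates have exactly low rank. Our Hessian contains the entrywise square of $AM(w)^{-1}A^\top$, which can change by full rank when $M(w)$ changes by rank one.

**Our Approach.** We take only $\widetilde O(m^{1/3})$ steps and spend slightly more than $m^2$ time on each. While $\mu\gtrsim m^{-1/3}$, a version of the descent step of [FLPS22] is fast enough. For smaller $\mu$ we multiply $\mu$ by $1-\Theta(m^{-1/3})$ in each step. Such a step is too long for Newton's method, so we expand only $-\log\det$ to second order and keep the separable terms exact. Three observations make this efficient.

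1. **The gradient can be sketched.** An approximate inverse of $M(w)$ gives the gradient up to a second-order remainder. The error in sketching that remainder is an $n\times n$ matrix, but only an $m$-dimensional projection of it matters (Lemma 5).
2. **The nonlinearity of a step is small in $\ell_1$.** It is described by a nonnegative vector of total mass $O(m^{1/3})$. To find this vector, it suffices to know the entries of the scaled inverse Hessian to accuracy about $m^{-1/3}$ (Lemma 7).
3. **The Hessian moves slowly in Frobenius norm,** although its changes have full rank (Lemma 8). We can therefore maintain its inverse both spectrally and entrywise (Lemmas 2 and 9).

### 1.3 Applications and Related Work

**Ellipsoids and designs.** The case $p=\infty$ gives D-optimal designs and, by polarity, the largest ellipsoid inside $\{x:\|Ax\|_\infty\le1\}$. The standard lifting $a_i\mapsto(a_i,1)$ gives the smallest ellipsoid with arbitrary center that contains $m$ points [Kha96, Tod16].

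**Techniques.** Lazy updates with rectangular matrix multiplication come from [CLS19], and we use the dyadic schedule of [LV21]. Low-rank spectral updates appear in semidefinite programming solvers [JKL+20, HJS+22]. The Frobenius bound in Lemma 8 is a form of strong self-concordance [LLV20].

Our low-rank correction combines randomized subspace iteration [HMT11] with a block BFGS update [GGR16]. Sketching a difference rather than a value was used for leverage scores in [LSW15, JLSW20], and deflating before sketching was used in [MMMW21]. The fixed-point equation in Section 4 is that of Peaceman–Rachford splitting [LM79], and its column sampling is in the spirit of [GK95].

### 1.4 Notation and Preliminaries

Set
$$L=10+\log(m/\bar\epsilon),\qquad k=m^{1/3},\qquad\theta=\frac1{100k},\qquad\mu_0=\frac1{10^4k}.$$
The notation $\widetilde O$ hides powers of $L$, and $C$ denotes a sufficiently large constant. Each probabilistic statement below fails with probability at most $e^{-CL}$. There are $e^{O(L)}$ of them, so we assume that all hold. We write $\circ$ for the entrywise product and $\mathrm{diag}(\cdot)$ for the vector of diagonal entries.

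Arithmetic operations, comparisons, powers and random samples have unit cost. We do not analyze bit complexity. Given a constant-factor preconditioner, we solve a linear system by $O(L)$ Richardson iterations, and we solve monotone scalar equations by bisection. We treat both as exact. Their errors can be made $e^{-CL}$ for any $C$, while the inequalities in which they are used have slack $e^{-O(L)}$.

Let $T(r)\ge m^2$ be the cost of a matrix product with dimensions $m,m,r$ in any order. Then $T(jr)=O(jT(r))$ for $j\ge1$, and $\omega(\cdot)$ is convex [LR83]. Write $\mathcal T=m^{\max\{\omega,1/3+\omega(1/2)\}+o(1)}$.

For $X,Y\succ0$, let $\lambda(X,Y)$ be the sorted vector of logarithms of the eigenvalues of $X^{-1}Y$. Let $d(X,Y)$ and $d_\infty(X,Y)$ be its $\ell_2$ and $\ell_\infty$ norms.

**Fact 1** (see [Bha07]). Both $d$ and $d_\infty$ are metrics, invariant under inversion. Replacing $X$ by $X'$ changes each entry of $\lambda(X,Y)$ by at most $d_\infty(X,X')$. The metric $d$ is the length metric for the speed $\|X^{-1/2}\dot XX^{-1/2}\|_F$. Its geodesics preserve any upper bound in $\preceq$ that both endpoints satisfy.

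**Fact 2** (Bernstein's inequality). For a fixed square matrix $X$ and $s\ge L$ independent standard Gaussian vectors $g_l$,
$$\Big|\frac1s\sum_lg_l^\top Xg_l-\mathrm{tr}X\Big|=O(\sqrt{L/s})\,\|X\|_F.$$

**Fact 3.** Let $M=M(w)$ and $X=M^{-1/2}M(w\circ\delta)M^{-1/2}$. Then $0\le\sigma_i\le1$, $\|X\|\le\|\delta\|_\infty$, $\mathrm{tr}X=\sum_i\sigma_i\delta_i$ and $\|X\|_F^2\le\sum_i\sigma_i\delta_i^2$.

Finally, $J(x)=x+1/x-2$ satisfies, for $x>0$,
$$\log^2x\le J(x),\qquad|x-1|\le\sqrt{J(x)}+J(x).\tag{1.2}$$

## 2 Our Algorithm

We use the following neighborhood of the central path.

**Definition 2.** Let $\mu\le\mu_0$. A vector $w>0$ is *$\mu$-centered* if there is a symmetric matrix $Z$ with
$$\|M(w)^{1/2}ZM(w)^{1/2}-I\|_F\le\sqrt{k\mu},\qquad|w_i(w_i^\alpha-a_i^\top Za_i)-\mu|\le\theta\mu\quad\text{for all }i.$$

The algorithm never computes $Z$. Since $\sqrt{k\mu}\le1/100$, we have $0\le w_ia_i^\top Za_i\le1.01$. A centered point therefore has $\mu/2\le w_i\le2$.

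> **Algorithm 1: Lewis Weight Computation**
>
> 1. Orthonormalize the columns of $A$, which leaves $\tau(\cdot)$ unchanged. Set $w=\mathbf 1$ and $\mu=1$.
> 2. Starting from $\Gamma=CL\mu m$, repeatedly set $w\leftarrow\mathrm{Descent}(w,\mu,\Gamma)$ and halve $\Gamma$. Stop after the first call with $\Gamma\le\theta^2\mu$.
> 3. If $\mu>\mu_0$, set $\mu\leftarrow\max(\mu/2,\mu_0)$ and return to line 2.
> 4. While $\mu>\bar\epsilon^2/(5m)$, set $w\leftarrow\mathrm{Step}(w,\mu)$ and $\mu\leftarrow(1-\theta)\mu$.
> 5. Return $\tau(w)^{p/2}$ if $p<\infty$, and $nw/\sum_iw_i$ if $p=\infty$.

The next lemma, proved in Appendix B, justifies the output.

**Lemma 1 (Lewis Weights from a Centered Point).** If $w$ is $\mu$-centered and $\mu\le\bar\epsilon^2/(5m)$, then line 5 returns an $\epsilon$-solution.

Both subroutines use the following data structure, constructed in Appendix A. For $t\ge1$, let $j(t)$ be the largest power of two dividing $t$, and call $\pi(t)=t-j(t)$ the *parent* of $t$. For the values $t\le e^{O(L)}$ that occur, the chain of parents reaches $0$ in $O(L)$ steps, and
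$$\sum_{\pi(t)<t'\le t}j(t')=O(L)\,j(t).\tag{2.1}$$

**Lemma 2 (Inverse Maintenance).** Let $H_0,\dots,H_N\succ0$ have order at most $m$ and condition numbers $e^{O(L)}$. They arrive one at a time and may depend on earlier outputs. Assume that each can be applied to $r$ vectors in time $\widetilde O(T(r))$. Let $\eta\le1/4$, and suppose that
$$N=\widetilde O(k),\qquad d(H_{t-1},H_t)\le\Delta\,j(t),\qquad\Delta/\eta=\widetilde O(\sqrt m/N).$$
Then in total time $\widetilde O(\mathcal T)$ we can output matrices $B_t\succ0$ such that

- (a) $d_\infty(B_t,H_t^{-1})\le\eta$;
- (b) $d(B_t,H_t^{-1})\le O(L)\max_{s,s'\le t}d(H_s,H_{s'})$;
- (c) $d(B_{t-1},B_t)\le\widetilde O(\Delta)\,j(t)$.

If the order is $n$, we can also output the matrices $AB_tA^\top$ within this time.

### 2.1 Analysis of Descent

Fix $\mu\in[\mu_0,1]$. Write $q=w^{1+\alpha}$ and $z=\sigma(w)+\mu\mathbf 1$, so that $W\nabla F_\mu(w)=q-z$. Define
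$$\Omega_\mu=\{w:\mu\le q_i\le3\ \ \forall i\},\qquad S(w)=\sum_i\frac{(z_i-q_i)^2}{z_i+q_i},\qquad\mathrm{gap}(w)=F_\mu(w)-\min F_\mu.$$
The minimizer $w^\mu$ of $F_\mu$ has $q=z$. Hence $w^\mu\in\Omega_\mu$ and $w^\mu\le2$.

The analysis in [FLPS22] needs a rounding condition to bound the gap by $S$. Here the barrier takes its place.

**Lemma 3 (Progress and Sub-optimality).** Let $w\in\Omega_\mu$.

- (a) If $\|\delta\|_\infty\le1/2$, then $F_\mu(w+w\circ\delta)\le F_\mu(w)-\sum_i(z_i-q_i)\delta_i+\sum_i(z_i+q_i)\delta_i^2$.
- (b) $\mathrm{gap}(w)\le54\,S(w)/\mu$.
- (c) $d(M(w),M(w^\mu))^2\le O(L)\,\mathrm{gap}(w)$.

*Proof.* (a) Use Fact 3 together with $-\log(1+x)\le-x+x^2$ and $\frac{(1+x)^{1+\alpha}-1}{1+\alpha}\le x+x^2$, both valid for $|x|\le1/2$.

(b) Let $\delta=w^\mu/w-1$, $g=z-q$ and $h(x)=x-\log(1+x)$. Convexity of $F$ gives
$$\mathrm{gap}(w)\le\sum_i\big(g_i\delta_i-\mu h(\delta_i)\big).$$
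Let $S_i$ be the $i$th term of $S$. If $\delta_i\le1$, then $h(\delta_i)\ge\delta_i^2/4$, so the $i$th summand is at most $g_i^2/\mu\le5S_i/\mu$.

If $\delta_i>1$, then $h(\delta_i)\ge\delta_i/4$, so the summand is positive only when $g_i>\mu/4$. Since $\delta_i\le2/w_i\le6/q_i$, it is then at most
$$6g_i/q_i=6S_i\,(2/g_i+1/q_i)\le54S_i/\mu.$$

(c) The gap is the Bregman divergence of $F_\mu$ from its minimizer. It is therefore at least $\sum_l(e^{x_l}-1-x_l)$, where $x=\lambda(M(w^\mu),M(w))$. Now use $|x_l|=O(L)$ and $e^x-1-x\ge x^2/(2+|x|)$. ∎

> **Algorithm 2: Descent$(w,\mu,\Gamma)$**
>
> Put $\Theta=\mu\Gamma/500$, and choose $s=\widetilde O(1/\mu)$ large enough. Repeat:
>
> 1. Pass $M=M(w)$ to Lemma 2 with $\eta=1/4$. Receive $Y\approx M^{-1}$ and $K=AYA^\top$.
> 2. Draw standard Gaussian vectors $g_1,\dots,g_s$. With $\zeta_l=A^\top W^{1/2}g_l$, set
> $$\widehat\sigma_i=w_iK_{ii}+\frac{w_i}s\sum_l\big(a_i^\top(M^{-1}-Y)\zeta_l\big)\big(a_i^\top M^{-1}\zeta_l\big).$$
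> 3. Set $\widehat z=\widehat\sigma+\mu\mathbf 1$ and $\widehat S=\sum_i(\widehat z_i-q_i)^2/(\widehat z_i+q_i)$. If $\widehat S\le\Theta$, return $w$.
> 4. Set $w_i\leftarrow w_i(1+\delta_i)$, where $\delta_i=\gamma\,\frac{\widehat z_i-q_i}{\widehat z_i+q_i}$ and $\gamma=\frac18\sqrt{\Theta/\widehat S}$.

**Lemma 4 (Outcome of Descent).** Suppose $w\in\Omega_\mu$ and $\mathrm{gap}(w)\le\Gamma=\widetilde O(\mu m)$. In time $\widetilde O(\mathcal T)$, Descent returns a point of $\Omega_\mu$ with $S\le\mu\Gamma/125$, and hence with gap at most $\Gamma/2$.

*Proof.* We show by induction that the iterates stay in $\Omega_\mu$, that each update decreases $F_\mu$ by at least $\Theta/32$, and that it moves $M$ by at most $\sqrt\Theta$ in the metric $d$. There are then at most $N=O(1/\mu)$ iterations. Lemma 2 applies with $\Delta=\sqrt\Theta=\widetilde O(\mu\sqrt m)$.

*The estimate.* Let $E=I-M^{1/2}YM^{1/2}$ and $c_i=M^{-1/2}a_i$. All iterates so far have gap at most $\Gamma$, so Lemmas 3(c) and 2(b) give $\|E\|_F^2=\widetilde O(\Gamma)$. Since $\zeta_l\sim\mathcal N(0,M)$, Fact 2 gives
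$$(\widehat\sigma_i-\sigma_i)^2/\sigma_i\le O(L/s)\,w_i\|Ec_i\|^2.$$
We have $\|E\|\le1$ and $\sum_iw_i\|Ec_i\|^2=\|E\|_F^2$. Our choice of $s$ therefore ensures
$$|\widehat\sigma_i-\sigma_i|\le\frac{\sigma_i}2,\qquad\sum_i\frac{(\widehat z_i-z_i)^2}{\widehat z_i+q_i}\le\frac\Theta4.$$

*The stopping test.* If $\widehat S\le\Theta$, then $S\le\frac32(\sqrt\Theta+\frac12\sqrt\Theta)^2\le4\Theta=\mu\Gamma/125$.

*The update.* If $\widehat S>\Theta$, then $\gamma\le1/8$. By Lemma 3(a) and Cauchy–Schwarz, the change in $F_\mu$ is at most
$$-\gamma\widehat S+\gamma\sqrt{\Theta\widehat S/4}+2\gamma^2\widehat S\le-\gamma\widehat S/4\le-\Theta/32.$$
Also $\sum_i\sigma_i\delta_i^2\le2\gamma^2\widehat S=\Theta/32$, so Fact 3 bounds the movement of $M$. Finally, $|\delta_i|\le|\log(\widehat z_i/q_i)|/16$. Thus $q_i$ moves toward $\widehat z_i\in[\mu,3]$ without passing it, and the new point is in $\Omega_\mu$.

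Outside Lemma 2, each of the $O(k)$ iterations costs $\widetilde O(T(k))$, using $Y$ as a preconditioner for $M$. ∎

## 3 Analysis of Step

We group the calls to Step into *epochs* of $\lfloor1/\theta\rfloor$ calls. Within an epoch $\mu$ changes by a constant factor, and there are $O(L)$ epochs. All data structures are rebuilt at the start of each epoch.

> **Algorithm 3: Step$(w,\mu)$**
>
> 1. Pass $M=M(w)$ to Lemma 2, with $\eta$ equal to half the smallest value of $\sqrt\mu$ in the epoch. Receive $Y$ and $K=AYA^\top$.
> 2. Let $V=(M^{-1}-Y)A^\top W^{1/2}$. Draw a standard Gaussian $G\in\mathbb R^{m\times s}$ with $s=\lceil CLk\rceil$, and set
> $$\widehat\tau_i=2K_{ii}-((K\circ K)w)_i+\tfrac1s\|G^\top V^\top a_i\|^2.$$
> 3. Let $\mu'=(1-\theta)\mu$, and let $x^\star>0$ solve
> $$x^\alpha-\mu'/x=\widehat\tau-(K\circ K)(x-w).\tag{3.1}$$
> Return an approximation of $x^\star$ with entrywise relative error $e^{-CL}$, computed as in Section 4.

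Equation (3.1) is the optimality condition of a strictly convex function on $x>0$. That function is coercive, because $x^\top(K\circ K)x\ge\sum_iK_{ii}^2x_i^2$ there. So $x^\star$ exists and is unique.

Define
$$b(x)=\frac{x^{1+\alpha}}{(1+\alpha)\mu'}-\log x,\qquad\mathcal J(x,v)=\sum_i(x_i-v_i)\big(b'(x_i)-b'(v_i)\big).$$
Then $\mathcal J(x,v)\ge\sum_iJ(x_i/v_i)$. Put $\beta=\sqrt{k\mu}\le1/100$ and $\bar Y=M^{1/2}YM^{1/2}$. Line 1 gives $\|\bar Y-I\|\le\sqrt\mu\le1/100$.

**Lemma 5 (Gradient Estimate).** There is a symmetric $\Xi$ with $\widehat\tau=\mathrm{diag}(A(M^{-1}+\Xi)A^\top)$ and $\|M^{1/2}\Xi M^{1/2}\|_F\le\beta/10$.

*Proof.* Since $M^{-1}=2Y-YMY+VV^\top$, we have $\widehat\tau_i-\tau_i=\langle c_ic_i^\top,E\rangle$, where
$$c_i=M^{-1/2}a_i,\qquad E=M^{1/2}V\big(\tfrac1sGG^\top-I\big)V^\top M^{1/2}.$$
These inner products are unchanged if we project $E$ orthogonally onto the span of the matrices $c_ic_i^\top$. Define $M^{1/2}\Xi M^{1/2}$ to be this projection.

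The span has an orthonormal basis of at most $m$ matrices $X$, independent of $G$. Since $\|M^{1/2}V\|=\|I-\bar Y\|\le\sqrt\mu$, each of them satisfies $\|V^\top M^{1/2}XM^{1/2}V\|_F\le\mu$. By Fact 2, $\langle X,E\rangle^2=O(L\mu^2/s)$. The squared norm of the projection is therefore $O(mL\mu^2/s)$. This is at most $k\mu/100$, because $m\mu\le k^2$. ∎

**Lemma 6 (Outcome of Step).** If $w$ is $\mu$-centered, then $\mathcal J(x^\star,w)\le2k$. The returned point $w'$ is $\mu'$-centered, and $d(M(w),M(w'))\le2\beta$.

*Proof.* Let $Z$ witness that $w$ is centered. Then
$$w^\alpha-\mu'/w=\mathrm{diag}(AZA^\top)+\mu'r/w\quad\text{with }\|r\|_\infty\le3\theta.$$
Subtract this from (3.1) and take the inner product with $x^\star-w$. Write $\mathcal J=\mathcal J(x^\star,w)$ and $X=M^{-1/2}M(x^\star)M^{-1/2}-I$. By Lemma 5,
$$\mu'\mathcal J+\mathrm{tr}(\bar YX\bar YX)=\langle M^{1/2}(M^{-1}+\Xi-Z)M^{1/2},X\rangle-\mu'\sum_ir_i(x^\star_i/w_i-1).$$
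The trace is at least $0.98\|X\|_F^2$. By (1.2), the right side is at most
$$1.1\beta\|X\|_F+3\theta\mu'(\sqrt{m\mathcal J}+\mathcal J).$$
Put $\rho^2=\mu'\mathcal J+\|X\|_F^2$. Since $\theta\sqrt m=\sqrt k/100$, we get $0.97\rho^2\le1.13\beta\rho$. Hence $\|X\|_F\le1.2\beta$ and $\mathcal J\le2k$. The bound on $\|X\|_F$ also gives the bound on $d$.

Now let $Z'=M^{-1}+\Xi-Y(M(x^\star)-M)Y$. Equation (3.1) says exactly that
$$x_i^\star\big((x_i^\star)^\alpha-a_i^\top Z'a_i\big)=\mu'\quad\text{for all }i.$$
Moreover,
$$M^{1/2}\big(Z'-M(x^\star)^{-1}\big)M^{1/2}=M^{1/2}\Xi M^{1/2}+(X-\bar YX\bar Y)-X^2(I+X)^{-1}.$$
The three terms have Frobenius norms at most $0.1\beta$, $0.03\beta$ and $0.02\beta$. Replacing $M$ by $M(x^\star)$ in the outer factors multiplies the norm by at most $1+\|X\|$. So $x^\star$ satisfies the first condition of Definition 2 with a factor of two to spare, and the second with zero error. Both conditions survive a relative perturbation of size $e^{-CL}$. ∎

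By induction, line 1 meets the hypotheses of Lemma 2, with $N=O(k)$ and $\Delta/\eta=O(\sqrt k)=O(\sqrt m/N)$. Lemma 2(c) then shows that the matrices $Y_t$ of an epoch satisfy
$$d(Y_{t-1},Y_t)\le\widetilde O(\sqrt{k\mu})\,j(t).\tag{3.2}$$

## 4 Analysis of Refine: Solving the Step Equation

Write (3.1) as $b'(x)+Qx+c=0$, where $Q=(K\circ K)/\mu'\succeq0$ and $c=-\widehat\tau/\mu'-Qw$. We give a procedure Refine that turns a point $v$ with $\mathcal J(x^\star,v)\le R\le2k$ into a point with $\mathcal J\le R/2$.

Step starts from $v=w$ and $R=2k$, as Lemma 6 permits, and halves $R$ after every call. It always makes the same number of calls, a power of two of order $L$. By (1.2), this achieves the required accuracy.

### 4.1 A Fixed Point of Small Mass

Direct differentiation gives
$$b''(x)\ge x^{-2},\qquad-2b''(x)\le x\,b'''(x)\le0.\tag{4.1}$$
In particular, $b'$ is concave and $(b'')^{-1/2}$ is $1$-Lipschitz. Given $v$, put
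$$D=\mathrm{Diag}(b''(v)),\quad H=Q+D,\quad P=D^{1/2}H^{-1}D^{1/2},\quad g=D^{-1/2}(b'(v)+Qv+c).$$
Then $0\prec P\preceq I$. To a point $x>0$ associate
$$y=D^{1/2}(x-v),\qquad z=D^{-1/2}(b'(x)-b'(v)).$$
The map $x_i\mapsto y_i+z_i$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. We may therefore define a coordinatewise map $f$ by $f(y+z)=y-z$. For two points $x,x'$ with $\xi=y+z$ and $\xi'=y'+z'$,
$$\|\xi-\xi'\|^2-\|f(\xi)-f(\xi')\|^2=4\mathcal J(x,x').\tag{4.2}$$
This identity also holds in each coordinate, so each $f_i$ is $1$-Lipschitz.

We claim that
$$0\le y_i-z_i\le y_iz_i.\tag{4.3}$$
The left inequality is the concavity of $b'$. For the right one, $(dz_i/dy_i)^{-1/2}$ is $1$-Lipschitz in $y_i$ and equals $1$ at $0$. Integrating gives $z_i\ge y_i/(1+y_i)$ for $y_i>-1$. For $y_i\le-1$ we have $z_i(1+y_i)\ge0>y_i$. In both cases $z_i(1+y_i)\ge y_i$, as claimed.

Let $u^\star=y^\star-z^\star$ be the value at $x^\star$. Since $\sum_iy_i^\star z_i^\star=\mathcal J(x^\star,v)$, inequality (4.3) places $u^\star$ in
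$$\mathcal S=\{u\ge0:\|u\|_1\le R\}.$$
The equation for $x^\star$ reads $z^\star+(P^{-1}-I)y^\star+g=0$, that is, $y^\star=P(u^\star-g)$. Hence, with
$$\xi(u)=(2P-I)u-2Pg,$$
we have $y^\star+z^\star=\xi(u^\star)$ and $u^\star=f(\xi(u^\star))$. Let $x(u)$ be the point with $y+z=\xi(u)$, and let $\phi(u)=u-f(\xi(u))$.

> **Algorithm 4: Refine$(v,R)$**
>
> 1. Set $u_0=0$ and $N_R=\lceil4R\rceil$.
> 2. For $0\le t<N_R$, compute $\widetilde\phi_t$ with $\|\widetilde\phi_t-\phi(u_t)\|_\infty\le1/8$, and set
> $$u_{t+1}=\arg\min_{u\in\mathcal S}\ \langle\widetilde\phi_t,u\rangle+\|u-u_t\|^2.$$
> 3. Compute $x(u_0),\dots,x(u_{N_R-1})$ with one batch of linear solves. Return their coordinatewise median $v^+$.

**Lemma 7 (Outcome of Refine).** If $\mathcal J(x^\star,v)\le R\le2k$, then $\mathcal J(x^\star,v^+)\le R/2$. Suppose we are given $B$ with $d_\infty(B,H^{-1})\le1/4$, and a matrix $\widetilde P$ whose entries are within $1/(64k)$ of those of $P$. Then Refine takes time $\widetilde O(T(k))$.

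*Proof.* Write $\phi=\phi(u_t)$ and $e_t=\|u_t-u^\star\|^2$. By (4.2) and $\|2P-I\|\le1$,
$$4\mathcal J(x^\star,x(u_t))\le e_t-\|u_t-\phi-u^\star\|^2=2\langle\phi,u_t-u^\star\rangle-\|\phi\|^2.$$
Optimality of $u_{t+1}$ gives
$$\langle\widetilde\phi_t,u_{t+1}-u^\star\rangle\le e_t-e_{t+1}-\|u_t-u_{t+1}\|^2.$$
Replacing $\widetilde\phi_t$ by $\phi$ costs at most $R/4$, because $\|u_{t+1}-u^\star\|_1\le2R$. Adding $\langle\phi,u_t-u_{t+1}\rangle\le\|\phi\|^2/4+\|u_t-u_{t+1}\|^2$, we obtain
$$\mathcal J(x^\star,x(u_t))\le(e_t-e_{t+1})/2+R/8.$$
Since $e_0\le R^2$, the average over $t$ is at most $R/4$.

Each term of $\mathcal J(x^\star,x)$ is nonnegative and grows as $x_i$ moves away from $x_i^\star$ on either side. Its value at the median is therefore at most twice its average. This proves the first claim.

For the runtime, one solve gives $Pg$. Since $f$ is $1$-Lipschitz, line 2 needs $Pu_t$ only to $\ell_\infty$ error $1/16$. We have $\|(\widetilde P-P)u_t\|_\infty\le1/32$.

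To estimate $\widetilde Pu_t$, sample $O(k^2L)$ columns of $\widetilde P$ with probabilities proportional to $u_t$, and multiply their average by $\|u_t\|_1$. The entries of $\widetilde P$ are at most $2$ in absolute value, so by Hoeffding's inequality the error is at most $1/32$. Projection onto $\mathcal S$ is done by sorting. Line 2 thus costs $\widetilde O(mk^3)=\widetilde O(m^2)$ in total, and line 3 costs $\widetilde O(T(k))$. ∎

### 4.2 Maintaining the Inverse Hessian

Number the calls to Refine in an epoch by $t=0,\dots,N$, where $N=\widetilde O(k)$. Let $H_t$ and $P_t$ be their matrices.

**Lemma 8 (Slow Movement).** Both $d(H_{t-1},H_t)$ and $\|P_t-P_{t-1}\|_F$ are at most $\widetilde O(\sqrt k)\,j(t)$.

*Proof.* Along a path of pairs $(Q,D)$, let $\Lambda=\dot DD^{-1}$ and $\nu=\|H^{-1/2}\dot HH^{-1/2}\|_F$. Since $D\preceq H$, differentiating $P$ gives $\|\dot P\|_F\le\|\Lambda\|_F+\nu$. It suffices to join consecutive calls by a path on which $\|\Lambda\|_F+\nu$ has a small integral. We change $v$ first and then, if a new Step begins, $Y$ and $\mu'$.

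*Changing $v$.* Both $v$ and $v^+$ have $\mathcal J\le2k$ from $x^\star$. By (1.2) and (4.1), $\log D$ changes by $O(\sqrt k)$ in Frobenius norm. Interpolate $\log D$ linearly, and note that $\nu\le\|\Lambda\|_F$.

*Changing $Y$.* Now $v=w$ is the input of the new Step, so $H\succeq W^{-2}$. By Lemma 6, both the old and the new $Y$ are at most $2M(w)^{-1}$, and so is the geodesic between them. Along it, write
$$\dot Y=Y^{1/2}XY^{1/2},\qquad c_i=Y^{1/2}a_i.$$
Let $\mathcal U$ be the map $h\mapsto\sum_ih_ic_ic_i^\top$, and let $\mathcal L_X$ be left multiplication by $X$. Then
$$\mu'Q=\mathcal U^*\mathcal U,\qquad\mu'\dot Q=2\,\mathcal U^*\mathcal L_X\,\mathcal U.$$
From $H\succeq Q$ we get $\|\mathcal UH^{-1/2}\|\le\sqrt{\mu'}$. From $H\succeq W^{-2}$ we get
$$\|\mathcal L_X\mathcal UH^{-1/2}\|_F^2\le\sum_iw_i^2\|c_i\|^2\|Xc_i\|^2\le4\|X\|_F^2,$$
because $w_i\|c_i\|^2\le2$ and $\sum_iw_ic_ic_i^\top\preceq2I$. Multiplying the two bounds gives
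$$\nu\le4\|X\|_F/\sqrt{\mu'}.$$
If the new Step has number $t'$, its contribution is $\widetilde O(\sqrt k)j(t')$ by (3.2). Since $t$ equals $t'$ times a power of two, $j(t')\le j(t)$.

*Changing $\mu'$.* This multiplies $Q$, and each entry of $D$, by a factor $1+O(\theta)$. The contribution is $O(\theta\sqrt m)=O(\sqrt k)$. ∎

**Lemma 9 (Entry Maintenance).** The matrices $B$ and $\widetilde P$ required by Lemma 7 can be supplied for a whole epoch in time $\widetilde O(\mathcal T)$.

*Proof.* By (1.2), each $v$ is within a factor $k^{O(1)}$ of a centered point. Since $A^\top A=I$, the matrix $H_t$ has condition number $e^{O(L)}$. We form it from $K$ in time $O(m^2)$. By Lemma 8, Lemma 2 applies with $\eta=1/4$ and supplies $B_t$. Storing $H_t$ and $B_t$, we can apply any $P_t$ seen so far to $s$ vectors in time $\widetilde O(T(s))$.

Compute $\widetilde P_0=P_0$ exactly. For $t\ge1$, let $E=P_t-P_{\pi(t)}$. Lemma 8 and (2.1) give $\|E\|_F=\widetilde O(\sqrt k)j(t)$. For a parameter $s\ge L$, we estimate $E$ with fresh randomness as follows.

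1. Estimate every column norm of $E$ within a factor of two, using $O(L)$ Gaussian vectors.
2. Compute exactly the $s$ columns with the largest estimates. Every other column has norm at most $4\|E\|_F/\sqrt s$.
3. Take the other columns from $\frac1sGG^\top E$, where $G\in\mathbb R^{m\times s}$ is standard Gaussian.

By Fact 2, the error in an entry is $O(\sqrt{L/s})$ times the norm of its column. So the estimate $\widetilde E$ has entrywise error $O(\sqrt L\,\|E\|_F/s)$. Choose
$$s=\widetilde O(k^{3/2})\,j(t)=\widetilde O(\sqrt m)\,j(t)$$
so that this error is at most $1/(CLk)$. Set $\widetilde P_t=\widetilde P_{\pi(t)}+\widetilde E$. The errors add along a chain of length $O(L)$, and their sum is at most $1/(64k)$.

For each power of two $j$, at most $N/j$ times have $j(t)=j$. Their total cost is
$$\widetilde O\big((k/j)\,T(j\sqrt m)\big)=\widetilde O\big(k\,T(\sqrt m)\big)=\widetilde O(\mathcal T).\qquad∎$$

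### 4.3 Proof of Main Theorem

*Proof of Theorem 1.* We first check that each execution of line 2 of Algorithm 1 starts with gap at most $CL\mu m$. For $\mu=1$ this follows from Lemma 3(b). Now let the parameter drop from $\mu$ to $\mu_1\ge\mu/2$. The set $\Omega_{\mu_1}$ contains the current point and both minimizers, and $|F_{\mu_1}-F_\mu|=O(L\mu_1m)$ on it. So the new gap is $O(L\mu_1m)$.

Lemma 4 therefore applies to all $O(L^2)$ calls to Descent. After the last call, $S(w)\le\theta^2\mu_0^2/125$, and so
$$|w_i^{1+\alpha}-\sigma_i(w)-\mu_0|\le\sqrt{5S(w)}\le\theta\mu_0.$$
Thus $w$ is $\mu_0$-centered, with $Z=M(w)^{-1}$. Lemmas 6 and 7 keep the iterates of line 4 centered, and Lemma 1 shows that the output is correct.

Each call to Descent costs $\widetilde O(\mathcal T)$. An epoch of line 4 costs

- $\widetilde O(\mathcal T)$ to maintain $Y$ and $K$ (Lemma 2);
- $\widetilde O(kT(k))$ for the estimates $\widehat\tau$ and the calls to Refine (Lemma 7);
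- $\widetilde O(\mathcal T)$ to maintain $B$ and $\widetilde P$ (Lemma 9).

There are $O(L)$ epochs, and lines 1 and 5 cost $\widetilde O(T(m))$. The total is $\widetilde O(\mathcal T)$. ∎

## Appendix A. Technical Proofs: Inverse Maintenance

**Lemma 10 (Low-Rank Correction).** Let $H$ be as in Lemma 2, and let $B\succ0$ be given. Suppose that all but $r$ entries of $\lambda(B,H^{-1})$ have absolute value at most $\kappa\le1/L$. In time $\widetilde O(T(r))$ we can compute $B^+\succ0$, with $B^+-B$ in factored form and of rank at most $2r$, such that
$$d_\infty(B^+,H^{-1})\le(1+O(1/L))\kappa,\qquad d(B^+,H^{-1})\le d(B,H^{-1}).$$

*Proof.* If $r=0$, return $B$. If $r$ is at least the order of $H$, return $H^{-1}$. Otherwise draw a standard Gaussian matrix $G$ with $r$ columns, take $q=\lceil CL^2\rceil$, and set
$$U=(BH-I)^qG,\qquad S=U(U^\top HU)^\dagger U^\top,\qquad B^+=S+(I-SH)B(I-HS).$$
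The bounds on time and rank follow from these formulas.

Let $E=H^{1/2}BH^{1/2}-I$ and $\Omega=H^{1/2}G$. Then $\Pi=H^{1/2}SH^{1/2}$ is the orthogonal projection onto the range of $E^q\Omega$, and
$$H^{1/2}B^+H^{1/2}=I+(I-\Pi)E(I-\Pi).$$
By Cauchy interlacing, compressing $E$ can only shrink its $l$th largest positive eigenvalue, and likewise its $l$th most negative one. This proves $B^+\succ0$ and the bound on $d$.

Split an orthonormal eigenbasis of $E$ as $(V_1,V_2)$, where $V_1$ has $r$ columns and $\|EV_2\|\le\kappa'=e^\kappa-1$. Let $\Omega_l=V_l^\top\Omega$. The identity $(I-\Pi)E^q\Omega=0$ gives
$$(I-\Pi)E^qV_1=-(I-\Pi)E^qV_2\,\Omega_2\Omega_1^{-1}.$$
The matrix $\Omega_1$ is $(V_1^\top HV_1)^{1/2}$ times a square standard Gaussian matrix. The usual bounds on Gaussian singular values, with the condition number of $H$, give $\|\Omega_2\Omega_1^{-1}\|\le e^{O(L)}$. Hence $\|E^q(I-\Pi)\|\le e^{O(L)}(\kappa')^q$.

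For a unit vector $x$ in the range of $I-\Pi$, Jensen's inequality now gives
$$\|Ex\|\le\|E^qx\|^{1/q}\le(1+1/L)\kappa'.$$
Since $\kappa\le1/L$, taking logarithms of the eigenvalues proves the bound on $d_\infty$. ∎

*Proof of Lemma 2.* We may assume $\eta\le1/L$, at the cost of powers of $L$. Put $\gamma=\eta/(CL)$ and $B_0=H_0^{-1}$.

For $t\ge1$, write $j=j(t)$. By (2.1), $d(H_{\pi(t)},H_t)\le CL\Delta j$. So at most
$$r_j=\lfloor(CL\Delta j/\gamma)^2\rfloor$$
entries of $\lambda(H_{\pi(t)},H_t)$ exceed $\gamma$ in absolute value. Let $B_t$ be the result of applying Lemma 10 to $B_{\pi(t)}$ and $H_t$ with $r=r_j$. Obtain $AB_tA^\top$ from its parent by the same low-rank update.

(a) Let $\kappa_t=d_\infty(B_t,H_t^{-1})$. By Fact 1, Lemma 10 applies with $\kappa=\kappa_{\pi(t)}+\gamma$, so
$$\kappa_t\le(1+O(1/L))(\kappa_{\pi(t)}+\gamma).$$
Chains have length $O(L)$. By induction, $\kappa_t+\gamma=O(L\gamma)\le\eta$.

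(b) Lemma 10 gives $d(B_t,H_t^{-1})\le d(B_{\pi(t)},H_{\pi(t)}^{-1})+d(H_{\pi(t)},H_t)$. Sum this along the chain.

(c) The chain from $t-1$ reaches $\pi(t)$ by steps of lengths $1,2,\dots,j/2$. Hence $B_t-B_{t-1}$ has rank $O(r_j)$, and $\lambda(B_{t-1}^{-1},B_t^{-1})$ has $O(r_j)$ nonzero entries. By (a) and Fact 1, this vector is entrywise within $2\eta$ of $\lambda(H_{t-1},H_t)$. Therefore
$$d(B_{t-1},B_t)\le\Delta j+O(\eta\sqrt{r_j})=\widetilde O(\Delta)\,j.$$

For the runtime, $r_j=\widetilde O(j^2m/N^2)$, and at most $N/j$ updates use this rank. Up to powers of $L$, write $N/j=m^a$ with $0\le a\le1/3$. These updates cost $\widetilde O(m^{a+\omega(1-2a)+o(1)})$. The exponent is convex in $a$, so it is at most $\max\{\omega,1/3+\omega(1/3)\}$. There are $O(L)$ values of $j$. ∎

## Appendix B. From a Centered Point to Lewis Weights

*Proof of Lemma 1.* Let $M=M(w)$, and let $Z$ be as in Definition 2. Then
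$$\nabla F(w)_i=a_i^\top(Z-M^{-1})a_i+\mu_i/w_i,\qquad0<\mu_i\le2\mu.$$
Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $M^{-1}M^\star$, and put $\Psi=\sum_lJ(\ell_l)$. We have
$$\Psi=\mathrm{tr}\big[((M^\star)^{-1}-M^{-1})(M-M^\star)\big]\le\langle\nabla F(w)-\nabla F(w^\star),w-w^\star\rangle\le\langle\nabla F(w),w-w^\star\rangle.$$
The first inequality uses convexity of the separable term in (1.1), and the second uses optimality of $w^\star$. Substituting the formula for $\nabla F(w)$ and using (1.2),
$$\Psi\le\sqrt{k\mu}\,\|\ell-\mathbf 1\|_2+2\mu m\le\sqrt{k\mu}\,(\sqrt\Psi+\Psi)+2\mu m.$$
Since $\sqrt{k\mu}\le1/100$ and $k\le m$, this gives $\Psi\le5\mu m\le\bar\epsilon^2$. By (1.2), $d_\infty(M,M^\star)\le\bar\epsilon$.

For finite $p$, each $\tau_i(w)^{p/2}$ is therefore within a factor $e^{\epsilon/2}$ of $\overline w_i$, as required.

For $p=\infty$, we have $\sum_iw_i=\mathrm{tr}(MZ)+\sum_i\mu_i$. This differs from $n$ by at most $\sqrt{nk\mu}+2\mu m$, so it is within a factor $e^{\bar\epsilon}$ of $n$. After the rescaling in line 5, $d_\infty(M(w),M^\star)\le2\bar\epsilon=\epsilon/2$. Optimality gives $\tau_i(w^\star)\le1$, and hence $\tau_i(w)\le e^{\epsilon/2}\le1+\epsilon$. ∎
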